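# WHICH LAYERS OF A LINEAR NETWORK CAN BE PERSONALIZED WITHOUT SPURIOUS LOCAL MINIMA?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized client learning keeps some layers of a model private and forces the others to agree across clients. We determine how this choice affects local minima, for linear networks with squared loss and nonsingular input second moments. For every depth, all widths and every set of personal layers, one explicit condition decides whether the bilevel objective is free of spurious local minima for all data. The same condition decides the question for joint training and almost all data. Joint training on *all* data is more restrictive, and we classify it whenever the shared layers are consecutive or all widths are at least two. In the latter case, a personal layer between two shared layers creates spurious minima for suitable data, however wide the network is. For realizable data, the bilevel objective can have spurious minima only if shared layers compress the input, and a factor of three between the clients' second moments is the threshold.

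**Index Terms—** Personalized client learning (PCL), bilevel optimization, deep linear networks, spurious local minima

## 1. INTRODUCTION

Clients with different data can train one network together while each keeps a few layers for itself. Lu, Cui, Squillante, Kingsbury and Horesh [1] cast this as a decentralized bilevel problem and study convergence to its Karush–Kuhn–Tucker points. Their two experiments make opposite choices. The image classifier has a personal last layer, and the speech recognizer has a personal input transform. A stationarity guarantee does not distinguish the two. We ask which choices make every local minimum global.

Personal output layers [2], personal input layers [3] and general splits [4, 5] have all been proposed. Global guarantees are known for a shared linear representation with personal heads, under realizable data with a common isotropic covariance [6, 7].

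Without personalization, a linear network with squared loss has no spurious local minima [8–11]. The proofs move the parameters while keeping their product fixed, or study where the product map is open [12, 13]. Dimension counts exclude degenerate critical points of certain linear convolutional networks for generic data [14]. We use all three ideas. On the negative side, personal scalar heads with diagonal covariances amount to weighted low-rank approximation, which has spurious minima [15] and is NP-hard [16]. Realizable low-rank recovery has none when the loss is well conditioned [17], and the sharp condition number for positive semidefinite recovery is three [18, 19].

These results cover individual placements of the personal layers. To our knowledge, no classification was known. Our contributions, all for linear networks with squared loss and nonsingular input second moments, are as follows:

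- We classify all placements and widths for the bilevel objective, and for the joint objective with almost all data (Theorem 1). Only one placement is safe at all widths without reducing to separate training: the first layer alone.
- We classify the joint objective for all data, provided that the shared layers are consecutive or all widths are at least two (Theorem 2). Spurious minima appear even when the network can represent every tuple of client maps, which is impossible without personalization [10].
- For realizable data, we show that the constant three governs the bilevel objective of every placement whose shared layers compress the input. The other placements need no restriction on heterogeneity (Theorem 3).

## 2. MOTIVATION AND PROBLEM FORMULATION

Consider $n$ clients on a connected graph. The consensus constraint of [1] makes their shared layers equal, so we keep a single copy of those layers.

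**Assumptions.**

**A1. (Linear model)** The layers are $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $1\le j\le L$. A nonempty proper subset $P\subset\{1,\dots,L\}$ indexes the personal layers. We write $W_{v:u}=W_v\cdots W_{u+1}$, with $W_{u:u}=I$. Client $i$ computes $E_i=W_{L:0}$ using its own personal layers.

**A2. (Squared loss)** Up to an additive constant, client $i$ has loss
$$\ell_i(E)=\|(E-A_i)\Sigma_i^{1/2}\|^2,\qquad \Sigma_i\succ0. \tag{1}$$
Here $\Sigma_i$ is its input second moment and $A_i$ is its least-squares map, which we call its target. Unmarked matrix norms are Frobenius norms.

Let $w$ collect the shared layers and $y_i$ the personal layers of client $i$. With $\theta=(w,y_1,\dots,y_n)$, the joint and bilevel objectives are
$$J(\theta)=\sum_i\ell_i(E_i),\qquad \Phi(w)=\sum_i\min_{y_i}\ell_i(E_i).$$
The second is the PCL objective of [1], with each client adapting to its own distribution. We do not assume a strongly convex lower level. An objective is *benign* if all its local minimizers are global.

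A *block* is a maximal run of shared layers, identified with its product. Set $a=\min P$, $b=\max P$, $V=W_{a-1:0}$ and $U=W_{L:b}$. The relevant widths are
$$p=\min_{0\le j<a}d_j,\qquad q=\min_{b\le j\le L}d_j,\qquad \rho=\min_{0\le j\le L}d_j,\qquad h=\min_{0<j<L}d_j .$$
Thus $p$ and $q$ are the largest possible ranks of $V$ and $U$.

## 3. REDUCTION FRAMEWORK

Let $\mu(\theta)=(E_1,\dots,E_n)$. We repeatedly use the fact that every point close enough to a local minimizer, and with the same value, is also a local minimizer. This applies to nearby points in the same fiber of $\mu$.

We also use two classical facts about principal components (see [8, 12]).

- **F1.** Local minimizers of $\|M-A\|$ over $\{\operatorname{rank}M\le k\}$ are global.
- **F2.** For symmetric $C$, local maximizers of $\operatorname{tr}(P_{\mathcal U}C)$ over $k$-dimensional subspaces $\mathcal U$ are global. Here $P_{\mathcal U}$ is the orthogonal projector.

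**Moving within a fiber.** The first lemma adapts the perturbation argument of [10–12].

**Lemma 1.** *Write $E=XSY$ with $X=W_{L:v}$, $S=W_{v:u}$ and $Y=W_{u:0}$, where $u<v$ and $(u,v)\ne(0,L)$. Suppose that $W_{v:j}$ is not injective for $1\le j\le u$, and that $W_{j:0}$ is not surjective for $v\le j<L$. Let $G$ be a fixed matrix. If $X^\top GY^\top$ is constant under all small changes of the factors of $X,Y$ that preserve $E$, then $G=0$.*

*Proof.* Choose unit vectors $k_j\in\ker W_{v:j}$ for $1\le j\le u$ and $k_j\perp\operatorname{col}W_{j:0}$ for $v\le j<L$. Let $k_0,k_L$ be arbitrary unit vectors. Replace $W_j$ by $W_j+t_jk_jk_{j-1}^\top$, first for $j=1,\dots,u$ and then for $j=L,\dots,v+1$. The first group of replacements preserves $SY$, and the second preserves $E$. Hence the polynomial $k_v^\top X^\top GY^\top k_u$ in $t$ is constant. Its coefficient of $\prod_jt_j$ is $k_L^\top Gk_0$, which must vanish. ∎

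The following consequence is known [10–12].

**Lemma 2.** *Let $\varphi$ be differentiable. If a local minimizer of $\varphi(W_{L:0})$ has a product $E$ of rank less than every hidden width, then $\nabla\varphi(E)=0$. An ordinary linear network with loss (1) is benign.*

*Proof.* The case $L=1$ is immediate. Otherwise take the least $v\ge1$ with $W_{L:v}$ injective, and put $u=v-1$. For $1\le j\le u$, the map $W_{v:j}$ is not injective. For $v\le j<L$, we have $\operatorname{rank}W_{j:0}\le\operatorname{rank}W_{v:0}=\operatorname{rank}E<d_j$. Stationarity in $W_v$ gives $X^\top\nabla\varphi(E)Y^\top=0$ at nearby points of the fiber, so Lemma 1 applies.

For loss (1), it remains to treat $\operatorname{rank}E=h$. Multiplying the end layers by matrices near $I$ then reaches all nearby matrices of rank at most $h$, and F1 applies. ∎

**Eliminating the personal layers.** Next we fix the shared layers.

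**Lemma 3.** *For fixed $w$, each client's problem is benign. The client can realize exactly the matrices $E$ with $\operatorname{col}E\subset\operatorname{col}U$, $\operatorname{row}E\subset\operatorname{row}V$, and rank at most $\rho$ and at most the rank of every block.*

*Proof.* If a block is zero, both claims are trivial. Otherwise factor each block as $S^+S^-$, where $S^+$ has orthonormal columns and $S^-$ is surjective. Absorb each factor adjacent to a personal layer into that layer. This change of variables is linear and surjective, hence open. It produces an ordinary linear network from $\mathbb R^{\operatorname{rank}V}$ to $\mathbb R^{\operatorname{rank}U}$, with a loss of the form (1) up to a constant. Its hidden widths are the ranks of the interior blocks and the widths between adjacent personal layers. This gives the realizable matrices, and Lemma 2 gives benignity. ∎

Let $H=[E_1,\dots,E_n]$, and let $K$ be the vertical stack of the $E_i$. By Lemma 3, the image of $\mu$ is
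$$\mathcal M=\{\operatorname{rank}E_i\le\rho\ \ \forall i,\quad \operatorname{rank}H\le q,\quad \operatorname{rank}K\le p\}. \tag{2}$$
The data are *realizable* if $(A_1,\dots,A_n)\in\mathcal M$.

For subspaces $\mathcal U\subset\mathbb R^{d_L}$ and $\mathcal V\subset\mathbb R^{d_0}$ of dimensions $q$ and $p$, let $\Psi(\mathcal U,\mathcal V)$ be the least total loss with columns in $\mathcal U$, rows in $\mathcal V$ and ranks at most $\rho$. The Eckart–Young theorem gives
$$\Psi(\mathcal U,\mathcal V)=\sum_i\Big(\|A_i\Sigma_i^{1/2}\|^2-\sum_{k\le\rho}\sigma_k^2\big(P_{\mathcal U}A_i\Sigma_i^{1/2}P_{\Sigma_i^{1/2}\mathcal V}\big)\Big). \tag{3}$$
This is continuous in the subspaces and the data. The functions $J$, $\Phi$ and $\Psi$ have the same minimum.

**Lemma 4.** *$\Phi$ is benign if and only if $\Psi$ is. If $\Phi$ is not benign, neither is $J$.*

*Proof.* Where every block has maximal rank, $\Phi=\Psi(\operatorname{col}U,\operatorname{row}V)$, and the map to these subspaces is continuous and open. So local minimizers correspond there.

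Now let $w$ be any local minimizer of $\Phi$. Perturb it slightly so that every block has maximal rank, and call the new top product $U'$. If $(Ux_k)_k$ is a basis of $\operatorname{col}U$, some matrix near $I$ sends each $U'x_k$ to $Ux_k$. If the last layer is shared, multiply it by this matrix. The column space then contains $\operatorname{col}U$. Do the same for $V$. By Lemma 3, $\Phi$ has not increased, so we have a local minimizer with the same value and maximal ranks.

Finally, a local minimizer of $\Phi$, together with optimal $y_i$, locally minimizes $J\ge\Phi$. ∎

## 4. THEORETICAL LANDSCAPE RESULTS

**The bilevel objective and generic data.** We first show that the parametrization almost never creates minima of its own.

**Lemma 5.** *Fix the architecture, $n$ and the $\Sigma_i$. For Lebesgue-almost every $A=(A_1,\dots,A_n)$, the map $\mu$ sends every local minimizer of $J$ to a local minimizer of $\sum_i\ell_i$ on $\mathcal M$.*

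*Proof.* Partition $\mathcal M$ into finitely many strata $\mathcal D$ according to the ranks of $E_1,\dots,E_n,H,K$. Each stratum is a smooth semialgebraic manifold. Indeed, it is a bundle over the pairs $(\operatorname{col}H,\operatorname{row}K)$, and its fiber is open in a product of fixed-rank manifolds. Its tangent vectors are
$$(XE_i+E_iY+X_iE_i+E_iY_i)_i,\qquad \operatorname{col}X_i\subset\operatorname{col}H,\quad \operatorname{row}Y_i\subset\operatorname{row}K .$$
Since $\operatorname{col}H\subset\operatorname{col}U$ and $\operatorname{row}K\subset\operatorname{row}V$, these four terms can be produced by varying layers $L$, $1$, $b$ and $a$. Thus
$$T_{\mu(\theta)}\mathcal D\subset\operatorname{im}d\mu(\theta)\qquad\text{for all }\theta\in\mu^{-1}(\mathcal D). \tag{4}$$

The stratum on which all the ranks are maximal is open in $\mathcal M$. By (4), $\mu$ is a submersion over it, so the conclusion holds there for all data. Fix any other stratum $\mathcal D$, and let $Z\subset\mu^{-1}(\mathcal D)$ be the set where (4) is an equality.

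*Step 1: at a point of $Z$, replacing one weight matrix increases none of the ranks.* Suppose that $BXF$ is tangent at $M$ to the fixed-rank manifold for every $X$. Then $(I-P_{\operatorname{col}M})BXF(I-P_{\operatorname{row}M})=0$ for every $X$, so
$$\operatorname{col}B\subset\operatorname{col}M\quad\text{or}\quad\operatorname{row}F\subset\operatorname{row}M. \tag{5}$$
In either case $\operatorname{rank}BXF\le\operatorname{rank}M$ for all $X$. This proves the claim for each $E_i$. It also proves it for $H$ when the replaced layer lies above $b$.

Any other replacement leaves $U$ unchanged. We always have $\operatorname{rank}H\le\min\{\operatorname{rank}U,\sum_i\operatorname{rank}E_i\}$, so it suffices to prove equality on $Z$. Apply (5) to $M=H$ and layer $b$ of client $i$. Either $\operatorname{col}U=\operatorname{col}H$, or the rows of $[0,\dots,E_i,\dots,0]$ lie in $\operatorname{row}H$ for every $i$. Both alternatives give equality. The argument for $K$ is the transpose.

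*Step 2: $Z$ has empty interior in $\mu^{-1}(\mathcal D)$.* Otherwise, take a product $O$ of small balls around an interior point, with one ball per weight matrix. We can arrange that $O\cap\mu^{-1}(\mathcal D)\subset Z$ and that no rank on $O$ is below its value on $\mathcal D$. Changing one matrix at a time and using Step 1 gives $O\subset\mu^{-1}(\mathcal D)$. This is impossible, because the ranks are maximal on a dense set of parameters.

*Step 3: counting dimensions.* Hardt's theorem [20, Thm. 9.3.2] says that a continuous semialgebraic map is semialgebraically a product over each piece of some finite semialgebraic partition of its image. After discarding a null subset of $\mathcal D$, we may therefore work over open sets $N\subset\mathcal D$ with $\mu^{-1}(N)\cong N\times\mathcal Y$.

Take a countable base of nonempty semialgebraic open sets $O\subset\mathcal Y$. Each set $\{E\in N:\{E\}\times O\subset Z\}$ is semialgebraic and has empty interior by Step 2, so it is null. Hence, for almost every $E\in\mathcal D$, the fiber $\mu^{-1}(E)$ has a countable dense subset $\{\theta_k\}$ disjoint from $Z$.

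Use the inner product defined by (1). If $J$ has a local minimizer in such a fiber, then some $\theta_k$ is also a local minimizer. So $A-E$ is orthogonal to $\operatorname{im}d\mu(\theta_k)\supsetneq T_E\mathcal D$. This confines $A-E$ to countably many proper subspaces of the normal space.

By (4), the pairs $(E,A-E)$ arising from local minimizers over $\mathcal D$ form a semialgebraic subset of its normal bundle. Fubini's theorem shows that this subset is null. The bundle has the same dimension as the space of targets, so the image of the subset under $(E,G)\mapsto E+G$ is null too. ∎

The condition that separates good architectures from bad ones is
$$\boxed{\,p=d_0\quad\text{and}\quad\big(q=d_L\ \text{ or }\ \rho=\min\{d_0,q\}\big).} \tag{6}$$

**Lemma 6.** *If (6) fails and $n>\max\{p,q\}$, then $\Psi$ is not benign on a nonempty open set of data.*

*Proof.* It suffices to find a compact neighborhood on which the minimum of $\Psi$ is larger than the global minimum and smaller than every boundary value. These strict inequalities survive small changes of the data. Unused clients receive target zero.

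*Case 1: $p<d_0$.* Fix $s\in(1/2,1)$. Give two clients the target $e_1e_2^\top$ and the second moments
$$\Sigma_\pm=I\pm s(e_1e_2^\top+e_2e_1^\top).$$
For $3\le k\le p+1$, add a client with target $te_1e_k^\top$ and second moment $I$. The data are realizable, and any $\mathcal U\ni e_1$ is optimal for every $\mathcal V$.

For such $\mathcal U$, the added clients have zero loss exactly when $\mathcal V$ contains $e_3,\dots,e_{p+1}$. Near $\mathcal V_0=\operatorname{span}(e_1,e_3,\dots,e_{p+1})$, these subspaces are obtained by replacing $e_1$ with $e_1+x$, where $x\perp\mathcal V_0$. The first two clients then have total loss
$$2-\sum_\pm\frac{(x_2\pm s)^2}{1\pm2sx_2+\|x\|^2}
=2(1-s^2)+2s^2\|x\|^2-2(1-2s^2)^2x_2^2+O(\|x\|^3).$$
Since $|1-2s^2|<s$, this has a strict local minimum with positive value at $x=0$.

Take a small closed ball around $\mathcal V_0$. By compactness, for large $t$ the total loss on its boundary exceeds the loss at $\mathcal V_0$. The loss is positive throughout the ball. The product of this ball with the whole Grassmannian of $\mathcal U$ is the required neighborhood.

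*Case 2: $p=d_0$, $q<d_L$ and $\rho<\min\{d_0,q\}$.* Take all $\Sigma_i=I$. Choose two targets with
$$A_1A_1^\top=e_1e_1^\top,\qquad A_2A_2^\top=4e_2e_2^\top+\sum_{k=3}^{\rho+2}e_ke_k^\top .$$
This is possible because $\rho+1\le d_0$. Add clients with targets $te_ke_1^\top$ for $3\le k\le q+1$.

The added clients have zero loss exactly when $\mathcal U=\operatorname{span}(z,e_3,\dots,e_{q+1})$, with $z$ a unit vector orthogonal to the other generators. By (3) and $\rho<q$, the total loss there is a constant minus
$$z_1^2+\max\{1,4z_2^2\}.$$
This expression has a strict local maximum of $2$ at $z=e_1$, and equals $4$ at $z=e_2$. The same compactness argument applies for large $t$. ∎

**Theorem 1.** *Under A1–A2, the following are equivalent.*

1. *Condition (6) holds.*
2. *$\Phi$ is benign for every $n$ and all data.*
3. *For every $n$ and all second moments, $J$ is benign for almost all targets.*

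*If (6) fails and $n>\max\{p,q\}$, both objectives have spurious local minima on a nonempty open set of data.*

*Proof.* Assume (6). If $q=d_L$, then $\Psi$ is defined on a single point and $\mathcal M$ is a product of bounded-rank sets. Otherwise $\rho=\min\{d_0,q\}$. Then $\Psi$ is a constant minus $\operatorname{tr}(P_{\mathcal U}\sum_iA_i\Sigma_iA_i^\top)$, and $\mathcal M=\{\operatorname{rank}H\le q\}$.

In both cases, F2 and Lemma 4 give statement 2. After multiplying each $E_i$ on the right by $\Sigma_i^{1/2}$, F1 and Lemma 5 give statement 3. If (6) fails, apply Lemmas 6 and 4. ∎

*Remark 1.* Condition (6) holds for all widths exactly when $P=\{1\}$ or $\{1,L\}\subset P$. Indeed, if $a>1$, take $d_1<d_0$. If $a=1<b<L$, take $d_1=1$, $d_L=3$ and all other widths equal to two. When $\{1,L\}\subset P$, the set (2) is a product, so sharing imposes no constraint between the clients' maps. The first layer alone is therefore the only placement that is safe at all widths and can couple them.

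**The joint objective for all data.** The null set in Theorem 1 need not be empty. Write $D_k=\sum_{l\le k}e_le_l^\top$, with dimensions given by the context.

**Lemma 7.** *In each of the following cases, $J$ is not benign for some $n$ and some data with all $\Sigma_i=I$.*

1. *There are at least two blocks, and $\rho\ge2$.*
2. *$P=\{1,\dots,b\}$ with $b\ge2$, and $m:=\min_{1\le j<b}d_j<q$.*
3. *$P=\{1,\dots,b\}$ with $b\ge2$, $q<d_L$, and $q\le m\le d_0+q-2$.*

*In the first two cases the data can be taken realizable.*

*Proof.* We specify a point $\theta_0$. All asymptotic notation refers to $\theta\to\theta_0$, and $\Delta=\|\mu(\theta)-\mu(\theta_0)\|$.

Suppose that an entry $\eta$ of $E_1$ satisfies $\eta=O(\Delta^2)$. Form the targets by adding $\gamma>0$ to that entry of $\mu(\theta_0)$. Then
$$J(\theta)-J(\theta_0)=\Delta^2-2\gamma\eta, \tag{7}$$
so for small $\gamma$ the point $\theta_0$ is a local minimizer with value $\gamma^2$. It is spurious if the targets are realizable.

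*Case 1.* Set every shared layer, and every personal layer of client 1, to $e_1e_1^\top$. Write each client's map as $XS_2MS_1Y$, where $S_1$ and $S_2$ are the lowest and highest blocks. For a matrix $S$ with $S_{11}\ne0$, put
$$\widehat S=S-Se_1e_1^\top S/S_{11}.$$
This Schur complement has zero first row and column, and vanishes exactly when $S$ has rank one. Together with the first row and column of $S$, it gives smooth coordinates near $e_1e_1^\top$.

The matrix $\widehat E_1$ is a smooth function of $X,S_2,M,S_1,Y$. It vanishes if $\widehat S_1=0$ or $\widehat S_2=0$. Hence $\widehat E_1=O(\|\widehat S_1\|\|\widehat S_2\|)$, and
$$(E_1)_{22}=O(\|\widehat S_1\|\|\widehat S_2\|+\Delta^2). \tag{8}$$

For each entry $(\alpha,\beta)$ of $S_2$ with $\alpha,\beta\ge2$, add a client whose parameters at $\theta_0$ satisfy
$$Ye_1=e_1,\qquad M=e_\beta e_1^\top,\qquad e_1^\top X=e_1^\top,\qquad z^\top X=e_\alpha^\top$$
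for some unit vector $z$. If $X$ is an empty product, use $z=e_\alpha$. Otherwise take $X=e_1e_1^\top+e_2e_\alpha^\top$ and $z=e_2$, which is possible since $\rho\ge2$. This client's map $E$ is zero at $\theta_0$.

Near $\theta_0$, subtract a small multiple of $e_1$ from $z$ to obtain $\xi=z+o(1)$ with $\xi^\top XS_2e_1=0$. Then
$$\xi^\top Ee_1=(\xi^\top X)\,\widehat S_2\,(MS_1Ye_1)=(\widehat S_2)_{\alpha\beta}+o(1)\|\widehat S_2\|.$$
The left side is $O(\Delta)$. Summing absolute values over $(\alpha,\beta)$ gives $\widehat S_2=O(\Delta)$. Further clients, constructed by transposition, give $\widehat S_1=O(\Delta)$.

By (8), we may use $\eta=(E_1)_{22}$ in (7). The only nonzero target is $e_1e_1^\top+\gamma e_2e_2^\top$, so the data are realizable.

*Case 2.* Choose $1\le j<b$ with $d_j=m$, and set $U=D_{q-1}$. For client 1, set $W_{b:j}=D_m$ and $W_{j:0}=0$. Its map $W_{L:j}$ is injective, so nearby $W_{j:0}=O(\|E_1\|)$. Therefore $(E_1)_{q1}=O(\|e_q^\top U\|\Delta)$.

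For each $\beta\le d_b$, add a client with $W_{b:0}=e_\beta e_1^\top$. The $(q,1)$ entry of its map is $e_q^\top U(e_\beta+o(1))$ and vanishes at $\theta_0$. Thus $e_q^\top U=O(\Delta)$, and (7) applies with $\eta=(E_1)_{q1}$. All targets have rank at most one and columns in $\operatorname{span}(e_1,\dots,e_q)$, so they are realizable.

*Case 3.* Choose $j$ as before and set $U=D_q$. Nearby, $U$ has rank exactly $q$. If a bar denotes the first $q$ rows, row $q+1$ of every $E_i$ equals $r^\top\bar E_i$ for a common vector $r=(r',r_q)=o(1)$.

For $\beta\le q$, take a client that fits the target $t_\beta e_\beta e_1^\top$ exactly, where $t_q=1$ and the other $t_\beta$ equal $3$. The $(q+1,1)$ entries show that these clients have total loss at least
$$9\|r'\|^2+r_q^2-o(1)\|r\|^2 .$$

Give one more client the target $2e_{q+1}e_1^\top$. Set its $W_{b:j}=D_{q-1}$. Choose its $F=W_{j:0}$ with $Fe_1=0$ and $\operatorname{col}F=\operatorname{span}(e_q,\dots,e_m)$. This is possible because $m-q+1\le d_0-1$. Its map $E$ is zero at $\theta_0$, and $\bar E=BF$ with $B=\bar UW_{b:j}=D_{q-1}+o(1)$.

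There is a vector $\xi=e_q+o(1)$ such that $\xi^\top B$ vanishes in its first $q-1$ coordinates. There is also a vector $\zeta=e_1+o(1)$ such that $F\zeta$ vanishes in coordinates $q,\dots,m$, since those rows of $F$ are independent. Hence $\xi^\top\bar E\zeta=0$, which gives $E_{q1}=o(1)\|E\|$. The loss of this client is therefore
$$4+\|E\|^2-4r^\top\bar Ee_1\ \ge\ 4-4\big(\|r'\|+o(1)|r_q|\big)^2 .$$

Adding the two bounds gives $J\ge4=J(\theta_0)$ near $\theta_0$. The column space $\operatorname{span}(e_1,\dots,e_{q-1},e_{q+1})$ achieves loss $1$, so $\theta_0$ is spurious. ∎

**Theorem 2.** *Under A1–A2, for each architecture in the table, $J$ is benign for every $n$ and all data exactly under the stated condition.*

| Shared layers | Condition |
|---|---|
| One block, containing neither end layer | Always |
| One block, containing layer $1$ | $h\ge d_0$ |
| One block, containing layer $L$, with $q=d_L$ | $h\ge d_L$ |
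| One block, containing layer $L$, with $q<d_L$ | $d_j\ge d_0+q-1$ for all $1\le j<b$ |
| Two or more blocks, with $\rho\ge2$ | Never |

*Proof.* Lemma 7 gives necessity in the last three rows. In the second row, use Theorem 1 if $p<d_0$. If $p=d_0>h$, use the transpose of case 2 of Lemma 7.

For sufficiency, consider a local minimizer with $E_i=X_iSY_i$, where $S$ is the single block, and put $G_i=\nabla\ell_i(E_i)$. Suppose first that $\operatorname{rank}S<h$. Lemma 2, applied to the shared layers, gives
$$\sum_iX_i^\top G_iY_i^\top=0 .$$
This remains true after any small change of one client's layers that preserves its map. Lemma 1 then gives $G_i=0$ for every $i$, so the minimizer is global.

Now suppose that $\operatorname{rank}S\ge h$. In the first three rows, Lemma 3 shows that each client is optimal among all matrices of rank at most $\rho$. The minimizer is again global.

In the fourth row, $\operatorname{rank}U=q=h$. We claim that arbitrarily small moves within the fiber give each client a layer $l\le b$ with
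$$W_{l-1:0}\text{ injective},\qquad \operatorname{col}W_{L:l}=\operatorname{col}U. \tag{9}$$
Start at $l=1$, where the first property holds. If the second fails, then $l<b$ and $\dim\ker W_{L:l}\ge d_l-q+1\ge d_0$. Choose a matrix $C$ with columns in this kernel such that $CW_{l-1:0}$ is injective. Adding $tC$ to $W_l$ preserves the client's map. It makes $W_{l:0}$ injective for all but finitely many $t$. We can thus advance to $l+1$, and the process stops by $l=b$.

By (9), each client can make any small change of $E_i$ with columns in $\operatorname{col}U$. Write $H=U_0M$, where the $q$ columns of $U_0$ span $\operatorname{col}U$. The personal layers realize all small changes of $M$, and the last layer realizes all small changes of $U_0$. So $(U_0,M)$ is a local minimizer of an ordinary two-layer network with second moment $\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$. By Lemma 2, $H$ is optimal among all matrices of rank at most $q$. ∎

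*Remark 2.* Suppose that (6) holds but the condition in the table fails. At the resulting spurious minima of $J$, every client is already optimal for the shared layers, by Lemma 3. Yet those shared layers do not locally minimize $\Phi$. An arbitrarily small shared change helps, but only if the personal layers move far. The bilevel objective allows that move.

**Realizable data.** Say that the second moments have *heterogeneity at most $\kappa$* if $c_i\Sigma_0\preceq\Sigma_i\preceq\kappa c_i\Sigma_0$ for some $\Sigma_0\succ0$ and scalars $c_i>0$. The next lemma is the version of the low-rank recovery bound [17–19] that we need. Its second-order step follows [17].

**Lemma 8.** *Suppose that the heterogeneity is at most $\kappa<3$, and that all rows of $B_1,\dots,B_n$ lie in a common $p$-dimensional subspace. Then every local minimum of*
$$\mathcal V\mapsto\sum_i\min_{\operatorname{row}E\subset\mathcal V}\|(E-B_i)\Sigma_i^{1/2}\|^2,\qquad\dim\mathcal V=p,$$
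*has value zero.*

*Proof.* After changing input coordinates and rescaling the $B_i$, assume that $I\preceq\Sigma_i\preceq\kappa I$. Let $M$, $M^*$ and $G$ be the vertical stacks of the optimal $E_i$, the $B_i$ and the $(B_i-E_i)\Sigma_i$. Factoring $M$ through a basis of $\mathcal V$ gives a local minimizer over two-layer factorizations of width $p$. If $\operatorname{rank}M<p$, Lemma 2 gives $G=0$.

Otherwise $M$ is a local minimizer among matrices of rank $p$, so $M^\top G=0$ and $GM^\top=0$. Suppose that $G\ne0$. Let $\sigma xy^\top$ be the smallest nonzero singular component of $M$, and $g\,x'y'^\top$ the largest of $G$. Replacing the former by $\sigma(x+tx')(y+ty')^\top$ changes the loss by at most $2\sigma(\kappa\sigma-g)t^2+O(t^4)$. Hence $g\le\kappa\sigma$.

The nonzero singular values of $M+\tau G$ are those of $M$ together with those of $\tau G$. Its distance to the matrices of rank at most $p$ thus equals $\|G\|/\kappa$ at $\tau=1/\kappa$, and is nondecreasing in $\tau$. Take $\tau=(1+1/\kappa)/2$. Since $B_i-E_i=G_i\Sigma_i^{-1}$,
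$$\frac{\|G\|}{\kappa}\le\|M+\tau G-M^*\|\le\frac{\kappa-1}{2\kappa}\|G\|.$$
This contradicts $\kappa<3$. ∎

**Theorem 3.** *Assume A1–A2 and realizable data. Then $\Phi$ is benign if $p=d_0$ or if the heterogeneity is less than three. For every architecture with $p<d_0$ and every $\kappa>3$, there are realizable data for $p+1$ clients, with heterogeneity at most $\kappa$, for which neither $\Phi$ nor $J$ is benign.*

*Proof.* For the second statement, use case 1 of Lemma 6 with $s=(\kappa-1)/(\kappa+1)$, and then Lemma 4.

For the first, let $(\mathcal U,\mathcal V)$ locally minimize $\Psi$. Let right multiplication by $\Pi_i$ project rows onto $\mathcal V$ orthogonally for $\Sigma_i$. Since $\operatorname{rank}A_i\le\rho$, the optimal maps are $P_{\mathcal U}A_i\Pi_i$.

The columns of all the $A_i\Pi_i$ span a subspace $\mathcal U_0$ of dimension at most $q$. By F2, $\mathcal U\supset\mathcal U_0$. Every nearby $q$-dimensional $\mathcal U'\supset\mathcal U_0$ gives the same value, so $(\mathcal U',\mathcal V)$ is also a local minimizer. Lemma 8 with $B_i=P_{\mathcal U'}A_i$ gives
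$$P_{\mathcal U'}A_i(I-\Pi_i)=0 .$$
If $p=d_0$, this holds without Lemma 8, because $\Pi_i=I$.

If $\dim\mathcal U_0=q$, realizability implies that $\mathcal U$ contains all columns of all the $A_i$. Otherwise the nearby spaces $\mathcal U'$ together span $\mathbb R^{d_L}$. In either case $A_i=A_i\Pi_i=P_{\mathcal U}A_i\Pi_i$, so the loss is zero. Lemma 4 completes the proof. ∎

## 5. WORKED EXAMPLES

**Toy example.** Take three $2\times2$ layers with only the middle one personal. This network represents every tuple of $2\times2$ maps. Give three clients identity second moments and the targets $\operatorname{diag}(1,\gamma)$, $0$ and $0$. Set both shared layers to $e_1e_1^\top$, and the personal layers to $e_1e_1^\top$, $e_2e_1^\top$ and $e_1e_2^\top$. For small $\gamma>0$, this is a spurious minimum of $J$ by case 1 of Lemma 7. The bilevel objective is benign.

**Image classification.** The linear counterpart of the classifier in [1] has widths $(784,32,10)$ and $P=\{2\}$. Here $p=32<784$, so both objectives have spurious minima on an open set of data once there are enough clients. For realizable data, $\Phi$ is benign below heterogeneity three.

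**Speech recognition.** The linear counterpart of the acoustic model in [1] has a personal $120\times120$ input layer and 9,300 outputs, with $q=120$. Both objectives are benign for all data. Now replace that transform by two personal layers with inner width $m$. Then $\Phi$ is benign for every $n$ and all data exactly when $m\ge120$, whereas $J$ requires $m\ge239$.

## 6. CONCLUDING REMARKS

For linear networks with squared loss, the position of the personal layers and a few bottleneck widths decide whether spurious minima can occur. The two placements used in [1] fall on opposite sides of the classification. The results concern landscapes and give no convergence rate or guarantee for nonlinear networks. Two cases remain open: the joint objective for all data when there are several blocks and some width equals one, and heterogeneity exactly three in Theorem 3.
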